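# Minimax Excess Risk for Scalable Polynomial Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Polynomial Additive Models (SPAM) are polynomials whose coefficient tensors have low rank. Assuming an exponentially decaying spectrum, Dubey, Radenovic and Mahajan bounded the excess risk of rank-$r$ SPAM by a term of order $\sqrt{rd/n}$ plus a spectral tail. We improve both terms and allow every summable spectrum. For bounded Lipschitz losses, a regularized empirical risk minimizer has estimation error $O(\sqrt{\kappa/n})$ at every rank, where $\kappa\le d$ is an effective dimension. For the squared and logistic losses and the spectrum $e^{-cj^\gamma}$, we obtain estimation error $O\big((d/n)\log^{1/\gamma}(2\kappa n/d^2)\big)$ once $n\ge d^2/\kappa$. The inputs may have any bounded distribution. We also prove lower bounds. Apart from one regime that we identify, they determine the minimax excess risk under exponential and polynomial decay, with no logarithmic gap.

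## 1 Introduction

The rank of a polynomial model governs a tradeoff. A small rank keeps the model cheap, and a large rank lets it express more feature interactions. Dubey et al. (2022) quantified this tradeoff for SPAM. They assume that the singular values of the best degree-$k$ polynomial $P_\star$ are at most $C_1e^{-C_2j^\gamma}$. For empirical risk minimization (ERM) with ranks $r_l$ and constraints $\|\lambda\|_2\le B_\lambda$ and $\|u_{lj}\|_2\le B_u$, their main theorem states that, with probability $1-\delta$,

$$
\mathcal E(\widehat P)-\mathcal E(P_\star)\le 2B_\lambda\sum_{l=1}^kB_u^l\sqrt{\frac{r_ld}{n}}+\frac{C_1}{C_2}\sum_{l=2}^ke^{-r_l^\gamma}+5\sqrt{\frac{\log(4/\delta)}{n}}.\tag{1}
$$

The first term charges for each unit of rank, and the second comes from truncating the spectrum. We ask what the best possible bound is, and make three contributions.

1. **Lipschitz losses (Theorem 1).** We remove the factors $\sqrt{r_l}$ and $B_u^l$, allow any summable spectrum, and improve on truncation. For the spectrum $j^{-1-\gamma}$, the error $r^{-\gamma}$ becomes $r^{-\gamma-1/2}$ in general, and $r^{-\gamma-1-1/(2k-2)}$ when the effective dimension is bounded.
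2. **Curved losses (Theorem 2).** For the squared and logistic losses we prove fast rates, with no isotropy or restricted eigenvalue condition on the inputs.
3. **Optimality (Theorem 3 and Corollary 1).** Our lower bounds match jointly in the sample size, rank, dimension and effective dimension. In particular, the squared loss admits a fast rate exactly when $n$ exceeds the order of $d^2/\kappa$.

## 2 Related Work

**Generalization of Polynomial Models.** Yang and Gittens (2015) give a Rademacher bound that is linear in the rank and exponential in the degree. Zhu et al. (2022) and Vardi et al. (2022) give norm-based bounds for polynomial networks. It is classical that an $\ell_1$ bound on the outer weights makes estimation error independent of width (see Bach, 2017). Our regularizer keeps this property while admitting approximants whose outer weights can be large.

Fast rates for nearly low-rank matrices are known under conditions on the design (Negahban and Wainwright, 2011). Shamir and Shalev-Shwartz (2014) handle matrix completion under arbitrary distributions by separating frequent entries from rare ones. Lemma 4 below uses a spectral version of their idea.

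**Low-Rank Approximation.** Maurey's sampling argument gives error $r^{-1/2}$ (Pisier, 1981; Barron, 1993). The improvements of Siegel and Xu (2024) have exponents that depend on the dimension. For tensors, combining Maurey's argument with the greedy bound of de la Vega et al. (2005) and Ergür et al. (2022) gives $r^{-1}$, short of the optimal $r^{-1-1/(2k-2)}$.

Our compression step borrows three ideas. The random products are those of Kar and Karnick (2012). Daniely (2020) showed that vector-valued random features have small variance on nearly isotropic data. Treating a leading subspace exactly and sketching the rest follows Hutch++ (Meyer et al., 2021).

## 3 Learning Low-Rank Polynomials Optimally

**Setup and Notation.** We observe $n$ independent samples $(x_i,y_i)$ from a distribution $\mathfrak P$, with inputs in a bounded set $\mathcal X\subset\mathbb R^d$. For a loss $\ell$, the risk and empirical risk are $\mathcal E$ and $\widehat{\mathcal E}$. We write $\|\cdot\|_{\mathfrak P}$ for the $L_2(\mathfrak P)$ norm and $\|\cdot\|$ for the Euclidean or Frobenius norm.

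Fix $k\ge2$ and put $\tilde x_l=\operatorname{sign}(x)|x|^{1/l}$, coordinatewise. Let $\mathcal P_k$ be the linear space of functions

$$
P(x)=b+\sum_{l=1}^k\sum_{j}\lambda_{lj}\langle u_{lj},\tilde x_l\rangle^l,\tag{2}
$$

and let $P_\star$ minimize $\mathcal E$ over $\mathcal P_k$. A SPAM of rank $\mathbf r=(1,r_2,\dots,r_k)$ is a function that can be written with at most $r_l$ terms of degree $l$. The linear terms always merge into one.

**Effective Dimension.** Singular values have a meaning only after the bases are normalized. Fix $\kappa\in[1,d]$. Let $\mathcal U_l$ be the set of $u$ such that, for all $x\in\mathcal X$,

$$
|\langle u,\tilde x_l\rangle|\le1\qquad\text{and, if }\kappa<d,\qquad\|u\|\,\|\tilde x_l\|\le\sqrt\kappa .
$$

The proof of (1) uses the first condition, in Lemma 1 of Dubey et al. (2022). Their setting is therefore $\kappa=d$. When the first condition follows from Cauchy–Schwarz, we may take $\kappa=1$.

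A linear change of coordinates $\tilde x_l\mapsto z_l$ preserves ranks and lets us assume

$$
\|z_l\|\le1\qquad\text{and}\qquad\|u\|\le\sqrt\kappa\quad(u\in\mathcal U_l).
$$

For $\kappa<d$ this is a rescaling. For $\kappa=d$, work in the span of the $\tilde x_l$. John's theorem places the closed convex hull of the points $\pm\tilde x_l$ between balls of radii $d^{-1/2}$ and $1$, which forces $\|u\|\le\sqrt d$. Our upper bounds use these coordinates. We call $\langle u,z_l\rangle^l$, for $u\in\mathcal U_l$, an *atom*.

**Motivation.** The factor $\sqrt r$ in (1) cannot be removed without changing the regularizer.

**Proposition 1.** *Let $k=2$, $B_\lambda=B_u=1$, $\ell(p,y)=\min\{1,|p-y|\}$, and let $r_2=r$ be even. For all large $n$ there is a distribution with $\|\tilde x_l\|=\sqrt2$ and $P_\star=0$ on which the estimator in (1) has expected excess risk at least $0.15\sqrt{r/n}$.*

### 3.1 Regularizing Low-Rank Decompositions

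A *dictionary* $G$ is a family of independent standard Gaussian vectors $g_{lti}$, indexed by $2\le l\le k$, $1\le t\le r_l$ and $1\le i<l$. It defines the features

$$
\phi_{lt}(x)=\omega_{lt}\prod_{i<l}\langle g_{lti},z_l\rangle,\qquad\omega_{lt}=\frac{\kappa^{(l-1)/2}}{\kappa^{l-1}+t}.
$$

Comparison with an integral gives $\sum_t\omega_{lt}^2\le1$. Given $\Lambda>0$, let $\mathcal H_G$ consist of the functions

$$
b+\sum_{l,j}\lambda_{lj}\langle u_{lj},z_l\rangle^l+\sum_{l\ge2}\Big(\langle W_l,z_l^{\otimes l}\rangle+\sum_t\phi_{lt}(x)\langle v_{lt},z_l\rangle\Big)\tag{3}
$$

with $u_{lj}\in\mathcal U_l$ and

$$
|b|+\sum_{l,j}|\lambda_{lj}|\le\Lambda,\qquad\sum_l\|W_l\|^2+\sum_{l,t}\|v_{lt}\|^2\le20\kappa\Lambda^2.\tag{4}
$$

**The Estimator.** Draw $J=\lceil4\log(3/\delta)\rceil$ dictionaries, independently of each other and of the sample. Retain those with $\frac1n\sum_{i,l,t}\phi_{lt}(x_i)^2\le4k$. Let $\widehat P$ minimize $\widehat{\mathcal E}$, to within $1/(10\sqrt n)$, over the rank-$\mathbf r$ SPAMs that lie in $\mathcal H_G$ for some retained $G$. If none is retained, put $\widehat P=0$.

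### 3.2 Approximation and Excess Risk Guarantees

Fix $a_0\ge0$ and a summable sequence $a_1\ge a_2\ge\dots\ge0$, with tails $\tau(s)=\sum_{j>s}a_j$. Let $\mathcal F_a$ be the set of functions (2) with $|b|\le a_0$, $|\lambda_{lj}|\le a_j$ and $u_{lj}\in\mathcal U_l$.

**Assumption 1 (Summable Spectrum).** *$P_\star\in\mathcal F_a$, and $\Lambda\ge a_0+k\tau(0)$.*

Every polynomial satisfies this for some $a$ and $\Lambda$. With $K_l=27\,l\,6^{l/2}$, define

$$
\psi_l(w)=\min\Big\{w^{-1/2},\ K_l\,\kappa^{l/2}\,w^{-1-\frac1{2l-2}}\Big\},\qquad\rho_l=\min_{0\le s\le r_l}\tau(s)\,\psi_l(r_l+1-s).
$$

**Theorem 1.** *Let $\ell$ take values in $[0,1]$ and be 1-Lipschitz in the prediction. Under Assumption 1, for $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
\mathcal E(\widehat P)-\mathcal E(P_\star)\le20k\Lambda\sqrt{\frac\kappa n}+\sum_{l=2}^k\rho_l+5\sqrt{\frac{\log(4/\delta)}n}.
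$$

The first term is independent of the ranks and polynomial in the degree. The choice $s=r_l$ shows that $\rho_l$ is at most the truncation error $\tau(r_l)$. The choice $s=0$ gives a rate with no decay assumption. The estimator uses $\Lambda$ but does not need to know $a$.

Call a loss *$B$-curved* if it is twice differentiable in the prediction, $0\le\ell''\le B$ everywhere, and $|\ell'|\le B$ and $\ell''\ge1/B$ on $[-\Lambda,\Lambda]$. The logistic loss and the squared loss with bounded labels are examples. Put $\mu(s)=\min\{1,\kappa^{k-1}/s\}^{1/2}$ and

$$
\varepsilon_n=\min\bigg\{\frac{d^k}n,\ \ \min_{s=0,1,2,\dots}\Big[\frac{sd+\kappa}n+\tau(s)\,\mu(s+1)\sqrt{\frac\kappa n}\Big]\bigg\}.
$$

**Theorem 2.** *Let $\ell$ be $B$-curved and let Assumption 1 hold. Run ERM over $\mathcal F_a$ and compress the result as in Appendix A.3. The output $\widetilde P$ is a rank-$\mathbf r$ SPAM, and*

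$$
\mathbb E\,\mathcal E(\widetilde P)-\mathcal E(P_\star)\le C\Big(\varepsilon_n+\sum_{l=2}^k\rho_l^2\Big),
$$

*where $C$ depends only on $k$, $B$ and $\Lambda$.*

Here too the estimation term does not involve the ranks. The first $s$ components cost $d$ parameters each, and the rest are charged according to their total size.

### 3.3 Matching Lower Bounds

Let $r_2=\dots=r_k=r\ge1$, with labels in $[-1,1]$. Consider the numbers $\epsilon$ with the following property: for every finite $\mathcal X\subset[0,1]^d$, some learner returns a rank-$\mathbf r$ SPAM that has excess risk at most $\epsilon$ with probability at least $4/5$, whenever $P_\star\in\mathcal F_a$. The *minimax risk* is the infimum of these numbers. The learner may be randomized and its weights are unrestricted. We write $\mathfrak M_1$ for the minimax risk under the loss $\min\{1,|p-y|\}$, and $\mathfrak M_2$ under $(p-y)^2$.

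**Theorem 3.** *Suppose $\tau(0)\le1$. There is $c>0$, depending only on $k$, such that the following hold. In (b) and (c), $D\in\{1,2,4,\dots\}$ and $N=D^{k-1}$.*

*(a) $\mathfrak M_1\ge c\,a_1\min\{1,\sqrt{\kappa/n}\}$.*

*(b) For every integer $D'$ with $D\le D'\le d/k$,*

$$
\mathfrak M_2\ge cN\min\big\{D'/n,\ a_N^2\,\mu(N)^2\min(1,\kappa/D')\big\}.
$$

*(c) If $N\ge100k^2r$ and $d\ge kD$, then $\mathfrak M_1$ and $\sqrt{\mathfrak M_2}$ are at least $c\,Na_N\psi_k(N)$.*

*(d) For every integer $N>r$ with $a_N>0$ and $d\ge2N+k-2$, both $\mathfrak M_1$ and $\sqrt{\mathfrak M_2}$ are at least*

$$
c\sqrt{N-r}\,\min\Big\{a_N,\ \kappa\Big/\sum_{j=1}^Na_j^{-1}\Big\}.
$$

We now specialize to the two spectra considered by Dubey et al. (2022). Fix $C_1\in(0,1)$ and $C_2,\gamma>0$. Put $\nu=\kappa n/d^2$ and $w=\lceil r^{\max(0,1-\gamma)}\rceil$.

| $a_j$ | $A(r)$ | $S(\nu)$ | $d_0(r)$ |
|---|---|---|---|
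| $C_1e^{-C_2j^\gamma}$ | $e^{-C_2(r+1)^\gamma}\,w\,\psi_k(w)$ | $\log^{1/\gamma}(2\nu)$ | $4r+k$ |
| $C_1j^{-1-\gamma}$ | $r^{-\gamma}\psi_k(r)$ | $\min\{\nu^{\frac1{2\gamma+2}},(\kappa^{k-1}\nu)^{\frac1{2\gamma+3}}\}$ | $2k(100k^2r)^{\frac1{k-1}}$ |

**Corollary 1.** *Let $n\ge\kappa$ and $d\ge d_0(r)$. For exponential decay, suppose also that $k=2$ or $\kappa\ge w$. Then, with constants depending only on $k,a_0,C_1,C_2,\gamma$,*

$$
\mathfrak M_1\asymp A(r)+\sqrt{\frac\kappa n},\qquad
\mathfrak M_2\asymp A(r)^2+\begin{cases}\sqrt{\kappa/n},&\nu\le1,\\[2pt] \dfrac dn\min\{S(\nu),d^{k-1}\},&\nu>1.\end{cases}
$$

*Given $n\ge\kappa$, the upper bounds need no further condition, and the terms involving $n$ are lower bounds whenever $d\ge k$.*

The condition $\kappa\ge w$ is automatic if $\gamma\ge1$ or $\kappa=d$, so it covers the setting of (1). For $\gamma\ge1$, the optimal form of (1) is

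$$
\sqrt{\kappa/n}+e^{-C_2(r+1)^\gamma}.
$$

This also shows that the exponent in (1) needs the factor $C_2$. If $C_2<1$, letting $n\to\infty$ in (1) contradicts part (d) for large $r$.

For polynomial decay, balancing $\sqrt{r/n}$ against $r^{-\gamma}$ gives only $n^{-\gamma/(2\gamma+1)}$. Theorem 1 gives $n^{-1/2}$. For pairwise models with $\kappa=1$ in high dimension, rank of order $n^{1/(2\gamma+3)}$ is necessary and sufficient for this rate.

## 4 Discussion and Conclusion

With suitable regularization, extra rank in SPAM has no statistical cost, and truncation can be a polynomially suboptimal use of a rank budget. Our lower bounds show that the resulting rates are optimal.

Three limitations remain. For exponential decay with $\gamma<1$, $k\ge3$ and $\kappa\ll r^{1-\gamma}$, our approximation bounds agree in the exponential factor but can differ by a power of $r$. The learner in Theorem 2 uses the sequence $a$. Finally, like (1), our results assume global minimization of the empirical risk and do not bound running time.

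## A Deferred Proofs

Lemmas 1–4 and the classical facts (F1)–(F6) are collected in Section A.6.

### A.1 Proof of Proposition 1

Let $x$ be uniform on $\{e_0+e_i:1\le i\le r\}$. Let $y\in\{0,1\}$ be independent of $x$, with mean $(1-\sqrt{r/n})/2$. The zero function is Bayes optimal, and predicting $1$ costs an extra $\sqrt{r/n}$.

For $v=\sum_{i\ge1}v_ie_i$ with $v_i\in\{0,r^{-1/2}\}$, take $r/2$ copies of each basis $(e_0\pm v)/\sqrt2$, with coefficient $\pm r^{-1/2}$. This model is feasible and equals $\sqrt r\,v_i$ at $e_0+e_i$. Every $0/1$ labeling is therefore feasible, so ERM predicts $1$ wherever ones form a strict majority.

At a fixed point, the number of ones minus the number of zeros has mean $-\sqrt{n/r}$ and variance $(1+o(1))n/r$. By the central limit theorem, it is positive with probability tending to $\Pr(\mathcal N(0,1)>1)>0.15$. ∎

### A.2 Proof of Theorem 1

We construct a comparator for each dictionary and show that at least one is both feasible and accurate.

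Apply Lemma 1 to each part of $P_\star$ of degree $l\ge2$. In case (i), fix a realization with error at most $\rho_l$. In case (ii), let $\Pi$ project onto the top $m$ eigenvectors of $\Sigma$, or onto the whole space if its dimension is smaller. Since $\operatorname{tr}\Sigma\le1$, we have $\sigma(\Pi)\le1/(m+1)\le q^{-1/(l-1)}$. The expected $L_2$ error in this degree is thus at most $\rho_l/4$.

Adding the constant and linear parts gives a rank-$\mathbf r$ SPAM $P_G$ that does not depend on the sample. It has the form (3) and satisfies the first constraint in (4). Condition on the sample. By Markov's inequality, each of the following events has probability at most $1/4$ over $G$:

- $\|P_G-P_\star\|_{\mathfrak P}>\sum_l\rho_l$.
- The second constraint in (4) fails. Its left side has mean at most $5\kappa\Lambda^2$.
- $G$ is not retained. The retention statistic has mean at most $k-1$.

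Hence, except with probability $(3/4)^J\le\delta/3$, some dictionary $G$ avoids all three events.

Now condition on the dictionaries. Apply (F1) to each $\mathcal H_G$ and Hoeffding's inequality to each $P_G$, all at level $\delta/(3J)$. Put $\zeta=\sqrt{\log(6J/\delta)/(2n)}$. By a union bound and Lemma 2, with probability at least $1-\delta$ the dictionary found above satisfies

$$
\begin{aligned}
\mathcal E(\widehat P)-\widehat{\mathcal E}(\widehat P)&\le20k\Lambda\sqrt{\kappa/n}+3\zeta,&\widehat{\mathcal E}(\widehat P)-\widehat{\mathcal E}(P_G)&\le\frac1{10\sqrt n},\\
\widehat{\mathcal E}(P_G)-\mathcal E(P_G)&\le\zeta,&\mathcal E(P_G)-\mathcal E(P_\star)&\le\sum_l\rho_l .
\end{aligned}
$$

The last inequality uses the Lipschitz property. Since $J\le6/\delta$, we have $6J/\delta\le(4/\delta)^3$, and so $4\zeta\le4.9\sqrt{\log(4/\delta)/n}$. Adding the four inequalities proves the theorem. ∎

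### A.3 Proof of Theorem 2

Constants here depend only on $k,B,\Lambda$. The derivative of $\mathcal E$ along the linear space $\mathcal P_k$ vanishes at $P_\star$. Taylor's theorem therefore gives

$$
\frac1{2B}\|P-P_\star\|_{\mathfrak P}^2\le\mathcal E(P)-\mathcal E(P_\star)\le\frac B2\|P-P_\star\|_{\mathfrak P}^2.\tag{5}
$$

The upper bound holds on $\mathcal P_k$. The lower bound holds on $\mathcal F_a$, whose members are bounded by $\Lambda$.

**Estimation.** Let $\bar P$ minimize $\widehat{\mathcal E}$ over the compact set $\mathcal F_a$. Take a pair $(V,U)$ from Lemma 4 with $V/n+U/\sqrt n=\varepsilon_n$. For $\eta>0$, let $\mathcal G_\eta=\{f\in\mathcal F_a-P_\star:\|f\|_{\mathfrak P}\le\eta\}$. With independent random signs $\epsilon_i$, put

$$
Z=\mathbb E\sup_{f\in\mathcal G_\eta}\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|,\qquad\hat\eta^2=\sup_{f\in\mathcal G_\eta}\frac1n\sum_if(x_i)^2 .
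$$

As $|f|\le2\Lambda$, symmetrization and contraction give $\mathbb E\hat\eta^2\le\eta^2+16\Lambda Z$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Applying Lemma 4 at radius $\hat\eta$, conditionally on the sample, yields

$$
Z\le C\sqrt{(\eta^2+16\Lambda Z)V/n}+CU/\sqrt n .
$$

Solving for $Z$ gives $Z\le C'(\eta\sqrt{\varepsilon_n}+\varepsilon_n)$.

Consider the excess losses $L_P=\ell(P(x),y)-\ell(P_\star(x),y)$ for $P\in\mathcal F_a$. They are bounded by $2B\Lambda$, and (5) gives

$$
\operatorname{Var}L_P\le B^2\|P-P_\star\|_{\mathfrak P}^2\le2B^3\,\mathbb EL_P .
$$

Take the middle quantity as the variance bound in (F2). By contraction and the bound on $Z$, (F2) applies with $\alpha,\beta\le C\varepsilon_n$. The empirical mean of $L_{\bar P}$ is nonpositive, and $\varepsilon_n\ge1/n$. Integrating the tail bound and using (5) gives

$$
\mathbb E\|\bar P-P_\star\|_{\mathfrak P}^2\le C\varepsilon_n.\tag{6}
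$$

**Compression.** Obtain $\widetilde P$ by applying Lemma 1, with fresh randomness, to each part of $\bar P$ of degree $l\ge2$. In case (i), the expected squared error is at most $\rho_l^2$.

In case (ii), let $\Pi$ project onto the top $m$ eigenvectors of $\widehat\Sigma=\frac1n\sum_iz_l(x_i)z_l(x_i)^\top$. Then

$$
\sigma(\Pi)\le q^{-1/(l-1)}+\|\widehat\Sigma-\Sigma\|,\qquad\mathbb E\|\widehat\Sigma-\Sigma\|\le n^{-1/2}.
$$

With $w$ as in Lemma 1, the expected squared error is at most

$$
\rho_l^2\Big(1+\frac{w^{1/(l-1)}}{\sqrt n}\Big)\le2\rho_l^2+\frac{\rho_l^2w^{2/(l-1)}}n\le2\rho_l^2+\frac{K_l^2\Lambda^2\kappa^l}{wn}\le2\rho_l^2+\frac{C\kappa}n .
$$

The last step uses $w\ge\kappa^{l-1}$. Since $\kappa/n\le\varepsilon_n$, the theorem follows from (6), the triangle inequality and the upper bound in (5). ∎

### A.4 Proof of Theorem 3

In every construction the target lies in $\mathcal F_a$ and is Bayes optimal. Unused coordinates of $x$ are zero. In (c) and (d) we set $y=P_\star(x)$ and bound $\mathbb E\min\{1,|P-P_\star|\}$ from below for every rank-$\mathbf r$ SPAM $P$. The squared-loss claims then follow from Cauchy–Schwarz.

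**Part (a).** Put $M=\lfloor\kappa\rfloor$, $\alpha=a_1/2$ and $\eta=\frac14\min\{1,\sqrt{M/n}\}$. Let $x$ be uniform on $e_1,\dots,e_M$. For $v\in\{\pm1\}^M$, let the label at $e_i$ be $\alpha v_i$ with probability $(1+\eta)/2$, and $-\alpha v_i$ otherwise.

The loss is a metric, so predicting $p$ at $e_i$ has risk at least $(1-\eta)\alpha+\eta\,\ell(p,\alpha v_i)$, with equality at $p=\alpha v_i$. Thus $\alpha\langle v,x\rangle$ is Bayes optimal, and each wrong sign adds at least $\eta\alpha/M$ to the risk. Flipping one coordinate of $v$ gives sample divergence $\frac nM\eta\log\frac{1+\eta}{1-\eta}\le\frac16$. By (F5), $\mathfrak M_1\ge\eta\alpha/9$.

**A common family for (b) and (c).** Split the coordinates into $k-1$ blocks of size $D$ and a last block of size $D'\ge D$. For $\mathbf i\in[D]^{k-1}\times[D']$ and $I\subseteq[k]$, let block $t$ of $x_{\mathbf i,I}$ equal $e_{i_t}$ if $t\in I$, and zero otherwise. Draw $(\mathbf i,I)$ uniformly. These inputs are binary, so $\tilde x_l=x$.

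Let $h_1,\dots,h_D$ be the rows of a $\pm1$ Hadamard matrix $H$. Put

$$
M=ND',\qquad\theta^2=\min\{1,\kappa/D\},\qquad\theta'^2=\min\{1,\kappa/D'\}.
$$

Write $v\in\{\pm1\}^M$ as a family of vectors $v_{\mathbf j}\in\{\pm1\}^{D'}$ indexed by $\mathbf j\in[D]^{k-1}$. We may assume $a_N>0$. For $0<\lambda\le a_N$, define

$$
u_{\mathbf j}=\tfrac1k\big(\theta h_{j_1},\dots,\theta h_{j_{k-1}},\theta'v_{\mathbf j}\big),\qquad P_v(x)=\lambda\sum_{\mathbf j}\langle u_{\mathbf j},x\rangle^k .
$$

We have $|\langle u_{\mathbf j},x\rangle|\le\theta\le1$, $\|u_{\mathbf j}\|^2\le\kappa/k$ and $\|x\|^2\le k$. Hence $P_v\in\mathcal F_a$.

Define the mixed difference $\Delta f\in\mathbb R^M$ by

$$
\Delta f(\mathbf i)=\sum_{I\subseteq[k]}(-1)^{k-|I|}f(x_{\mathbf i,I}).
$$

It annihilates terms of degree below $k$. It maps $\langle u,x\rangle^k$ to $k!$ times the tensor product of the blocks of $u$. Consequently,

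$$
\Delta P_v=c_0\beta\,\mathbf Hv,\qquad c_0=\frac{k!}{k^k},\quad\beta=\lambda\theta^{k-1}\theta',\quad\mathbf H=(H^\top)^{\otimes(k-1)}\otimes I_{D'},
$$

and $\mathbf H^\top\mathbf H=NI$.

**Part (b).** Choose $\lambda\le a_N/2$ so that

$$
\beta^2=\min\big\{a_N^2\theta^{2k-2}\theta'^2/4,\ D'/(16n)\big\}.
$$

Then $|P_v|\le Na_N/2\le1/2$. Let $y\in\{\pm1\}$ have conditional mean $P_v(x)$.

Flipping one coordinate of $v$ changes $P_v$ by at most $2\beta$, and only on an event of probability $1/(2D')$. Two sign variables with means $p,p'\in[-\frac12,\frac12]$ have divergence at most $\frac43(p-p')^2$. The sample divergence is therefore at most $8n\beta^2/(3D')\le1/6$.

Given any output $P$, put $\hat v=(c_0\beta\mathbf H)^{-1}\Delta P$. By Cauchy–Schwarz, the excess risk satisfies

$$
\|P-P_v\|_{\mathfrak P}^2\ge\frac{\|\Delta P-\Delta P_v\|^2}{4^kM}=\frac{c_0^2\beta^2N}{4^kM}\|\hat v-v\|^2 .
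$$

By (F5), for some $v$ we have $\|\hat v-v\|^2\ge M/9$ with probability at least $1/4$. Since $\theta^{2k-2}=\mu(N)^2$, part (b) follows.

**Part (c).** Take $D'=D$ and $\lambda=a_N$. For a rank-$\mathbf r$ SPAM $P$, the array $\Delta P$ is a sum of $r$ tensor products. The entries of such a sum are $M$ nonzero polynomials of degree $k$ in $krD$ variables. Let $\mathcal S\subseteq\{\pm1\}^M$ be the set of their strict sign patterns. With $t=M/(krD)\ge100k$, (F3) gives

$$
\log|\mathcal S|\le M\,\frac{\log(4ekt)}t\le\frac M{16}.
$$

Choose $v$ uniformly and put $T=\mathbf Hv$. Each entry of $T$ is a sum of $N$ independent signs. Its second moment is $N$ and its fourth is at most $3N^2$, so Hölder's inequality gives $\mathbb E\|T\|_1\ge M\sqrt{N/3}$.

For $\sigma\in\mathcal S$, the variable $\langle\sigma,T\rangle$ is a Rademacher sum of variance $NM$. Thus

$$
\mathbb E\max_{\sigma\in\mathcal S}\langle\sigma,T\rangle\le\sqrt{2NM\log|\mathcal S|}\le M\sqrt{N/8}.
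$$

We can therefore fix $v$ such that, for all $\sigma\in\mathcal S$,

$$
\sum_{\mathbf i:\ \sigma_{\mathbf i}T_{\mathbf i}<0}|T_{\mathbf i}|=\tfrac12\big(\|T\|_1-\langle\sigma,T\rangle\big)\ge\frac{M\sqrt N}{10}.
$$

Let $P_\star=P_v$, and let $P$ be any rank-$\mathbf r$ SPAM. A small generic perturbation of the factors of $\Delta P$ gives $\sigma\in\mathcal S$ with $\sigma_{\mathbf i}\Delta P(\mathbf i)\ge0$ for every $\mathbf i$. Wherever $\sigma_{\mathbf i}T_{\mathbf i}<0$, we then have $|\Delta(P-P_v)(\mathbf i)|\ge c_0\beta|T_{\mathbf i}|$, and the right side is at most $Na_N\le1$. Since $\min\{1,|\cdot|\}$ is subadditive,

$$
\mathbb E\min\{1,|P-P_v|\}\ge\frac1{2^kM}\sum_{\mathbf i}\min\{1,|\Delta(P-P_v)(\mathbf i)|\}\ge\frac{c_0\,a_N\theta^k\sqrt N}{10\cdot2^k}.
$$

Finally, $\psi_k(N)\le K_k\theta^k/\sqrt N$, which proves (c).

**Part (d).** Put $\theta=\min\{a_N,\kappa/\sum_{j=1}^Na_j^{-1}\}$ and $t_j=\sqrt{\theta/a_j}$. Then $t_j\le1$ and $\sum_jt_j^2\le\kappa$. Using independent uniform bits $\xi_j,\xi_j',\zeta_i\in\{0,1\}$, define $x$ through

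$$
\tilde x_k=\big((t_j\xi_j)_{j\le N},\ (t_j\xi_j')_{j\le N},\ (\zeta_i)_{i\le k-2}\big).
$$

Let $u_j=\frac1k(e_j,e_j,1,\dots,1)$ and $P_\star=\sum_{j=1}^Na_j\langle u_j,\tilde x_k\rangle^k$. We have $|\langle u_j,\tilde x_k\rangle|\le1$, $\|u_j\|^2=1/k$ and $\|\tilde x_k\|^2\le k\kappa$. Hence $P_\star\in\mathcal F_a$.

Each coordinate of $\tilde x_l$ is a constant multiple of one bit. So the degree-$l$ part of a SPAM has degree at most $l$ in the bits. Arrange the coefficients of the monomials $\xi_i\xi_j'\zeta_1\cdots\zeta_{k-2}$ in an $N\times N$ matrix. For $P_\star$ this matrix is $c_0\theta I$. For a rank-$\mathbf r$ SPAM $P$ it has rank at most $r$.

The corresponding Fourier coefficients are $2^{-k}$ times these entries. Parseval's identity and the Eckart–Young theorem give

$$
\|P-P_\star\|_{\mathfrak P}\ge2^{-k}c_0\,\theta\sqrt{N-r}.
$$

The right side is at most $1$, so (F6) proves (d). ∎

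### A.5 Exponential and Polynomial Decay

We prove Corollary 1. The upper bounds come from Theorem 1, and from Theorem 2 with Markov's inequality. We use $\psi_l\le\psi_k$ for $l\le k$. For the lower bounds, divide the sequence by $\max\{1,\tau(0)\}$ before applying Theorem 3, which changes only constants. Part (a) gives the estimation term of $\mathfrak M_1$.

**Approximation under polynomial decay.** Taking $s=\lfloor r/2\rfloor$ gives $\rho_l\lesssim r^{-\gamma}\psi_k(r)$. Part (c), with the smallest admissible $D$, has $N\asymp r$ and gives the same order.

**Approximation under exponential decay.** We have

$$
a_{r+w}\asymp a_{r+1},\qquad\tau(r+1-w)\lesssim w\,a_{r+1},\qquad\sum_{j=1}^{r+w}a_j^{-1}\lesssim\frac w{a_{r+1}}.
$$

For $\gamma\ge1$, these follow from $w=1$ and $a_{j+1}\le e^{-C_2}a_j$. For $\gamma<1$, use $|j^\gamma-r^\gamma|=O(1)$ when $|j-r|\le w$, together with

$$
\int_x^\infty e^{-C_2t^\gamma}dt\asymp x^{1-\gamma}e^{-C_2x^\gamma},\qquad\int_0^xe^{C_2t^\gamma}dt\asymp x^{1-\gamma}e^{C_2x^\gamma}\qquad(x\ge1).
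$$

Taking $s=r+1-w$ gives $\rho_l\lesssim A(r)$. Part (d) with $N=r+w\le2r$ gives a lower bound of order $a_{r+1}\sqrt w\min\{1,\kappa/w\}$. This is of order $A(r)$ if $k=2$ or $\kappa\ge w$.

**Estimation under the squared loss.** Both spectra satisfy $\tau(s)\lesssim(s+1)a_{s+1}$. Let $s_\star$ be the number of integers $s\ge1$ with $\nu a_s^2\mu(s)^2\ge1$. These integers form an initial segment. Note that $\sqrt{\kappa/n}=\sqrt\nu\,d/n$.

Suppose $s_\star\ge1$. Taking $s=s_\star$ gives $\varepsilon_n\lesssim(d/n)\min\{s_\star,d^{k-1}\}$. For the lower bound, take $D'=\lfloor d/k\rfloor$ and the largest power of two $D\le D'$ with $N\le s_\star$. Then $N\asymp\min\{s_\star,d^{k-1}\}$ and $a_N^2\mu(N)^2\kappa/d\ge d/n$. Part (b) gives $\mathfrak M_2\gtrsim Nd/n$.

Suppose $s_\star=0$, so that $\nu<a_1^{-2}$. Taking $s=0$ gives $\varepsilon_n\lesssim\sqrt{\kappa/n}$. Part (b) with $D=1$ and $D'=\min\{\lfloor d/k\rfloor,\lceil\sqrt{\kappa n}\rceil\}\asymp\sqrt{\kappa n}$ gives the same order.

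If $\nu\le1$, then $s_\star=0$. If $\nu>1$, solving the inequality that defines $s_\star$ gives $s_\star+1\asymp S(\nu)$. If $\nu>1$ and $s_\star=0$, then $\nu\asymp1$ and $\sqrt{\kappa/n}\asymp d/n$. This proves the stated formula in every case. ∎

### A.6 Omitted Results

**Lemma 1 (Compression).** *Fix $l\ge2$ and write $z=z_l$ and $\Sigma=\mathbb Ezz^\top$. Let $f=\sum_j\lambda_j\langle u_j,z\rangle^l$ with $u_j\in\mathcal U_l$ and $|\lambda_j|\le a_j$. Let $s$ attain the minimum defining $\rho_l$, and put $w=r_l+1-s$. There is a random $\tilde f$ of rank at most $r_l$, constructed without access to $\mathfrak P$, as follows.*

*(i) If $\psi_l(w)=w^{-1/2}$, then $\tilde f$ is a combination of atoms whose coefficients have $\ell_1$ norm at most $\sum_j|\lambda_j|$, and $\mathbb E\|f-\tilde f\|_{\mathfrak P}^2\le\rho_l^2$.*

*(ii) Otherwise $w\ge K_l\kappa^{l-1}$. Put $q=\lfloor w/2^{l+1}\rfloor$ and $m=\lfloor q^{1/(l-1)}\rfloor$. Given a random dictionary and any orthogonal projection $\Pi$ of rank at most $m$, we can take*

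$$
\tilde f=h+\langle W,z^{\otimes l}\rangle+\sum_{t\le q}\phi_{lt}\langle v_t,z\rangle,
$$

*where $h$ is a combination of atoms with the same $\ell_1$ bound. With $\sigma(\Pi)=\|(I-\Pi)\Sigma(I-\Pi)\|_{\rm op}$,*

$$
\mathbb E\|f-\tilde f\|_{\mathfrak P}^2\le\frac{\rho_l^2}{16}\,q^{1/(l-1)}\sigma(\Pi),\qquad\mathbb E\Big(\|W\|^2+\sum_t\|v_t\|^2\Big)\le5\kappa\,\tau(s)^2 .
$$

*Proof.* Write $\tau=\tau(s)$. We keep the first $s$ terms of $f$. Let $\tau'=\sum_{j>s}|\lambda_j|\le\tau$, which we may assume is positive.

**Sampling.** Let $X$ equal $\tau'\operatorname{sign}(\lambda_j)u_j^{\otimes l}$ with probability $|\lambda_j|/\tau'$, for $j>s$. Its mean is the tail tensor. For $p\ge0$ independent copies and any Hilbert seminorm,

$$
\mathbb E\Big\|\mathbb EX-\frac1{p+1}\sum_{i=1}^pX_i\Big\|^2=\frac{p\,\mathbb E\|X-\mathbb EX\|^2+\|\mathbb EX\|^2}{(p+1)^2}\le\frac{\mathbb E\|X\|^2}{p+1}.\tag{7}
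$$

Atoms have $L_2(\mathfrak P)$ norm at most $1$, so $p=w-1$ proves (i).

In case (ii), $(w/\kappa^{l-1})^{l/(2l-2)}>K_l$. The exponent is at most $1$, so $w\ge K_l\kappa^{l-1}$. Since $K_l\ge2^{l+2}$, we get $q\ge w/2^{l+2}\ge\kappa^{l-1}$.

Apply (7) in the Frobenius norm with $p=w-1-2^lq$, so that $p+1\ge w/2$. For some realization, $f=h+\langle R,z^{\otimes l}\rangle$, where $h$ uses $s+p$ atoms, $R$ is symmetric, and

$$
\|R\|^2\le2\tau^2\kappa^l/w .
$$

**Removing a subspace.** View tensors as multilinear forms. Put $W=\Pi^{\otimes l}R$ and

$$
A(y_1,\dots,y_l)=\sum_{i=0}^{l-1}R\big(\Pi y_1,\dots,\Pi y_i,\ y_{i+1},\dots,y_{l-1},\ (I-\Pi)y_l\big).
$$

By symmetry of $R$, the sum telescopes when all arguments equal $z$. Thus $\langle A,z^{\otimes l}\rangle=\langle R-W,z^{\otimes l}\rangle$. Also $\|A\|\le l\|R\|$.

Regard $A$ as a matrix whose columns are indexed by the last argument. Then $A=A(I-\Pi)$, and so

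$$
\mathbb E_z\|Az\|^2\le l^2\|R\|^2\sigma(\Pi).\tag{8}
$$

**Sketching the remainder.** Put $\xi_t=g_{lt1}\otimes\dots\otimes g_{lt,l-1}$ and $v_t=A^\top\xi_t/(q\omega_{lt})$. Then

$$
\sum_{t\le q}\phi_{lt}\langle v_t,z\rangle=\frac1q\sum_{t\le q}\langle\xi_t,z^{\otimes(l-1)}\rangle\langle\xi_t,Az\rangle .
$$

For fixed $z$, the summands on the right are independent. They have mean $\langle A,z^{\otimes l}\rangle$, because $\mathbb E\xi_t\xi_t^\top=I$. Moreover,

$$
\mathbb E\big[\langle\xi_t,z^{\otimes(l-1)}\rangle^2\xi_t\xi_t^\top\big]=\big(\|z\|^2I+2zz^\top\big)^{\otimes(l-1)}\preceq3^{l-1}I .
$$

Their average therefore has variance at most $3^{l-1}\|Az\|^2/q$. Using (8) and $q^{-l/(l-1)}\le2^{l+6}w^{-l/(l-1)}$, we obtain

$$
\mathbb E\|f-\tilde f\|_{\mathfrak P}^2\le\tfrac{128}3\,l^26^l\,\tau^2\kappa^lw^{-2-\frac1{l-1}}\cdot q^{1/(l-1)}\sigma(\Pi).
$$

This is the claimed error bound, since $128/3\le27^2/16$.

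**Norms.** First, $\|W\|^2\le\|R\|^2\le\kappa\tau^2/2$. For $t\le q$ we have $\omega_{lt}^{-2}\le4q^2/\kappa^{l-1}$. Hence

$$
\mathbb E\sum_t\|v_t\|^2\le\frac{4q\|A\|^2}{\kappa^{l-1}}\le4l^22^{-l}\kappa\tau^2\le\tfrac92\kappa\tau^2 .
$$

**Rank.** Expand the first $l-1$ arguments of $W$ in an orthonormal basis of the range of $\Pi$. This writes $\langle W,z^{\otimes l}\rangle$ as a sum of at most $m^{l-1}\le q$ products of $l$ linear forms. The sketch contributes $q$ more products. Each product is a combination of $2^{l-1}$ powers, by polarization:

$$
y_1\cdots y_l=\frac1{2^{l-1}l!}\sum_{\epsilon\in\{\pm1\}^l,\ \epsilon_1=1}\epsilon_1\cdots\epsilon_l\Big(\sum_i\epsilon_iy_i\Big)^l .
$$

The total rank is at most $s+p+2^lq=r_l$. ∎

**Lemma 2 (Global Complexity).** *For a retained dictionary,*

$$
\widehat{\mathfrak R}(\mathcal H_G):=\mathbb E_\epsilon\sup_{P\in\mathcal H_G}\frac1n\sum_i\epsilon_iP(x_i)\le10k\Lambda\sqrt{\kappa/n}.
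$$

*Proof.* Let $Z_0=|\frac1n\sum_i\epsilon_i|$ and $Z_l=\sup_{u\in\mathcal U_l}|\frac1n\sum_i\epsilon_i\langle u,z_l(x_i)\rangle^l|$. The map $t\mapsto t^l$ is $l$-Lipschitz on $[-1,1]$, so contraction gives $\mathbb EZ_l\le2l\sqrt{\kappa/n}$ for $l\ge1$. Also $\mathbb EZ_0\le n^{-1/2}$.

Changing one sign moves $Z_l$ by at most $2/n$, so $Z_l-\mathbb EZ_l$ is sub-Gaussian with variance proxy $1/n$. The constant and the atoms in (3) therefore contribute at most

$$
\Lambda\,\mathbb E\max_lZ_l\le\Lambda\big(2k+\sqrt{2\log(k+1)}\big)\sqrt{\kappa/n}.
$$

The rest of (3) is linear in a weight vector of squared norm at most $20\kappa\Lambda^2$. By the retention rule, its feature vectors have average squared norm at most $5k$. It contributes at most $10\Lambda\sqrt{k\kappa/n}$. Finally, $2k+\sqrt{2\log(k+1)}+10\sqrt k\le10k$ for $k\ge2$. ∎

For $\mathcal T\subset\mathbb R^n$, let $\Gamma(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|\langle g,t\rangle|$, where $g$ is standard Gaussian. Let $\mathbb B$ be the Euclidean unit ball. Below, $C_k$ denotes a constant depending only on $k$.

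**Lemma 3 (Perturbed Polynomial Cones).** *Let $\mathcal C\subset\mathbb R^n$ be the image of a polynomial map of degree at most $k+1$ in $p\ge1$ variables. Suppose $\mathcal C$ is closed under scalar multiplication. For every nonempty bounded $\mathcal T$ and every $\eta\ge0$,*

$$
\Gamma\big((\mathcal C+\mathcal T)\cap\eta\mathbb B\big)\le C_k\big(\eta\sqrt p+\Gamma(\mathcal T)\big).
$$

*Proof.* By Sudakov's minoration, $\mathcal T$ has a net $\mathcal T_0\subseteq\mathcal T$ with at most $e^p$ points and radius $\zeta\le C\,\Gamma(\mathcal T)/\sqrt p$. Let $\mathcal S$ be the set of unit vectors in the cones $\mathcal C+\mathbb Rt_0$, for $t_0\in\mathcal T_0$.

Each cone is a polynomial image of $\mathbb R^{p+1}$. By (F3), the halfspaces $\{g:\langle g,c\rangle\ge0\}$ with $c$ in one cone have VC dimension at most $C_kp$. For unit vectors $c,c'$, the symmetric difference of their halfspaces has Gaussian measure $\angle(c,c')/\pi\ge\|c-c'\|/\pi$. By (F4), the logarithm of the covering number of $\mathcal S$ at scale $t\le2$ is at most $C_kp\log(2e\pi/t)$. Dudley's inequality gives $\Gamma(\mathcal S)\le C_k\sqrt p$.

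Now let $f=h+t$ with $h\in\mathcal C$, $t\in\mathcal T$ and $\|f\|\le\eta$. Choose $t_0\in\mathcal T_0$ within $\zeta$ of $t$. Then $\|h+t_0\|\le\eta+\zeta$, so

$$
|\langle g,f\rangle|\le(\eta+\zeta)\sup_{c\in\mathcal S}|\langle g,c\rangle|+2\sup_{t'\in\mathcal T}|\langle g,t'\rangle| .
$$

Taking the supremum over $f$ and then the expectation proves the lemma. ∎

**Lemma 4 (Local Complexity).** *Fix any sample, and identify a function $f$ with the vector $n^{-1/2}(f(x_i))_{i\le n}$. Under Assumption 1, for all $\eta\ge0$,*

$$
\Gamma\big((\mathcal F_a-P_\star)\cap\eta\mathbb B\big)\le C_k(\eta\sqrt V+U).
$$

*Here $(V,U)$ may be $(d^k,0)$, or $\big(sd+\kappa,\ \tau(s)\mu(s+1)\sqrt\kappa\big)$ for any integer $s\ge0$.*

*Proof.* The first pair is valid because $\dim\mathcal P_k\le(k+1)d^k$.

For the second, let $\Phi_l$ be the matrix with rows $n^{-1/2}z_l(x_i)^{\otimes l}$, so that $\|\Phi_l\|\le1$. The atoms of degree $l$ form the set $\mathcal A_l=\{\Phi_lu^{\otimes l}:u\in\mathcal U_l\}$, which contains $0$. Let $\mathcal C$ be the cone of functions (2) with $2s$ terms per degree and unrestricted parameters. It has $1+2ks(d+1)$ parameters. Separating the first $s$ terms of each degree gives

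$$
\mathcal F_a-P_\star\subseteq\mathcal C+2\tau(s)\sum_{l=1}^k\overline{\operatorname{conv}}(\pm\mathcal A_l).\tag{9}
$$

Since $|\langle u,z_l\rangle^l-\langle u',z_l\rangle^l|\le l|\langle u-u',z_l\rangle|$ on $\mathcal U_l$, the Sudakov–Fernique inequality gives $\Gamma(\mathcal A_l)\le2l\sqrt\kappa$. Lemma 3 then proves the bound with $U=\tau(s)\sqrt\kappa$. This settles $s=0$.

For $s\ge1$, let $E_l$ be the span of the top $\min\{sd,n\}$ left singular vectors of $\Phi_l$, and let $Q_l$ project onto $E_l^\perp$. Then $\|Q_l\Phi_l\|_{\rm op}\le(sd)^{-1/2}$. For $u,u'\in\mathcal U_l$, it follows that

$$
\|Q_l\Phi_l(u^{\otimes l}-u'^{\otimes l})\|\le l\kappa^{(l-1)/2}(sd)^{-1/2}\|u-u'\| .
$$

Since $\Gamma(\mathcal U_l)\le\sqrt{\kappa d}$, Sudakov–Fernique gives $\Gamma(Q_l\mathcal A_l)\le2l\kappa^{l/2}/\sqrt s$.

The inclusion (9) remains true after replacing $\mathcal C$ by $\mathcal C+\sum_lE_l$ and $\mathcal A_l$ by $Q_l\mathcal A_l$. The new cone has at most $ksd$ further parameters. Lemma 3 now gives the bound with $U=\tau(s)\kappa^{k/2}/\sqrt s$. The smaller of our two values of $U$ is at most $\sqrt2\,\tau(s)\mu(s+1)\sqrt\kappa$. ∎

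**Classical Facts.** Symmetrization, contraction and the inequalities of Sudakov, Sudakov–Fernique and Dudley are in Ledoux and Talagrand (1991). We also used the following.

**(F1)** (Mohri et al., 2018, Theorem 3.3, with contraction.) For a 1-Lipschitz loss with values in $[0,1]$ and a fixed class $\mathcal H$, with probability at least $1-\delta$,

$$
\sup_{\mathcal H}(\mathcal E-\widehat{\mathcal E})\le2\widehat{\mathfrak R}(\mathcal H)+3\sqrt{\log(2/\delta)/(2n)}.
$$

**(F2)** (Bartlett et al., 2005, Theorem 3.3.) Suppose each $L$ in a class satisfies $|L|\le B'$ and $\operatorname{Var}L\le\mathsf V(L)\le B'\,\mathbb EL$. Suppose also that $\{L:\mathsf V(L)\le t\}$ has expected Rademacher complexity at most $\sqrt{\alpha t}+\beta$ for all $t>0$. Then, with probability at least $1-e^{-x}$, every $L$ satisfies

$$
\mathbb EL\le2\widehat{\mathbb E}L+C_{B'}(\alpha+\beta+x/n).
$$

**(F3)** (Warren, 1968.) For $M\ge p$, any $M$ polynomials of degree at most $k$ in $p$ variables realize at most $(4ekM/p)^p$ sign vectors in $\{\pm1\}^M$. Also, if $F(\theta,g)$ is a polynomial of degree at most $k$ in $\theta\in\mathbb R^p$, the sets $\{g:F(\theta,g)\ge0\}$ have VC dimension at most $2p\log_2(12k)$ (Anthony and Bartlett, 1999, Theorem 8.3).

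**(F4)** (Haussler, 1995.) In a class of VC dimension $V$, a family whose pairwise symmetric differences have probability at least $t$ has at most $e(V+1)(2e/t)^V$ members.

**(F5)** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12.) Let sample distributions be indexed by $v\in\{\pm1\}^M$, with Kullback–Leibler divergence at most $1/6$ between neighbors. Every estimator has, for some $v$, expected Hamming error at least $M/3$. As the error is at most $M$, it is then at least $M/9$ with probability at least $1/4$.

**(F6)** (Bonami's lemma; O'Donnell, 2014, Chapter 9.) A polynomial $F$ of degree at most $k$ in independent uniform bits satisfies $\mathbb EF^4\le9^k(\mathbb EF^2)^2$. By the Paley–Zygmund inequality, $|F|\ge\frac12(\mathbb EF^2)^{1/2}$ with probability at least $\frac9{16}9^{-k}$.
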